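# SELECTIVE HISTORY GRADIENT: NEARLY INSTANCE-OPTIMAL REUSE OF FUNCTION EVALUATIONS FOR NUMERICAL DIFFERENTIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization and sensitivity analysis require the gradient of one expensive function at many points, so evaluations made for one gradient may serve for others. We determine how much can be saved in this way for functions of $d\ge2$ variables whose first three derivatives are bounded. We charge a price $c$ per evaluation and add the squared errors of all gradient estimates. With exact evaluations, the minimax cost of any sequence of $T$ points in the unit ball is $\sum_i\min\{\mu_i,cd\}$, where the $\mu_i$ are the eigenvalues of a Matérn kernel matrix on those points. This holds up to a factor that is polylogarithmic in $T$ and $1/(cd)$ and does not grow with the dimension. We construct a polynomial-time method that attains this cost, within such a factor, even when the points arrive one at a time and depend on its earlier answers. Noise adds at most nine times the central-difference error bound per point. Finally, Strassen's algorithm shows that the analogous formula for four bounded derivatives is false.

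## 1. Introduction

Numerical differentiation is used when a simulation or physical process can be evaluated but not modified. A single gradient is rarely the goal. An optimizer needs one at every iterate, and a sensitivity study needs one at every parameter setting of interest. Treating these requests separately costs at least $d+1$ evaluations each, however much the earlier evaluations have revealed.

Lengyel, Parpas, Kantas and Jennings [12] proposed to fit a global model to the evaluation history and let it guide the local sample set. They also asked whether such a model could supply the gradient by itself, and found experimentally that it was too inaccurate. This leaves a general question. For a given sequence of requests, how many evaluations are needed, and when can the history replace new ones? We answer it up to polylogarithmic factors, for functions with three bounded derivatives and for average accuracies down to that of central differences.

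### 1.1. Related Works

Much is known about a single gradient. The optimal simplex for a known Hessian is found in [12] when $d$ is a power of two. Lam, Li and Zhang [11] prove minimax bounds for finite differences, and Berahas et al. [3] compare differences, interpolation and smoothing. These results do not determine the cost of a sequence.

Reusing evaluations is an established idea in derivative-free optimization [5, 16, 22]. The closest work to ours is of two kinds. Gaussian process methods [17, 20] bound the gradient error through a posterior variance, assuming that the function is drawn from the process or lies in its reproducing kernel Hilbert space. For a Matérn kernel, the latter assumption requires more than $d/2$ derivatives. Lazy Hessian methods need only classical smoothness. Doikov and Grapiglia [7] use them to find an $\varepsilon$-stationary point with $O(d^{3/2}\varepsilon^{-3/2})$ evaluations, and [21] gives lower bounds for trading gradient against Hessian queries. These are worst-case results for optimization. We know of no earlier gradient estimator that is nearly optimal on every request sequence.

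Our proofs borrow several ideas. The features follow Whitney's method of gluing Taylor polynomials. The compression step combines online principal component analysis [10] with online semidefinite covering [8], and its residual is an extension argument in the spirit of Arveson's distance formula [1]. Sampling in proportion to leverage follows [4], and is related to Meyerson's rule for facility location [14]. The model update is a least-change update, as in [16]. The lower bound uses ball-growing decompositions [2, 13] and the Gaussian method of information-based complexity [19].

### 1.2. Contributions

Under Assumptions 1–3 below, we prove the following.

- We give a formula, up to polylogarithmic factors, for the noise-free minimax cost of every request sequence. The lower bound covers adaptive randomized methods that know the sequence in advance (Theorem 4).
- We introduce the selective history gradient (SHG), which attains this formula online, up to polylogarithmic factors and an additive noise term. For any accuracy and budget that some method achieves on a given sequence, down to the accuracy of central differences, SHG achieves both up to polylogarithmic factors (Corollary 5).
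- We obtain the worst-case number of evaluations per gradient along slowly moving paths, again up to polylogarithmic factors (Proposition 10).
- We show that the corresponding formula fails by a power of $T$ for four bounded derivatives (Proposition 11).

### 1.3. Outline

Section 2 describes the setting, and Section 3 the objective. Section 4 presents SHG and the main theorem. Section 5 treats paths and higher smoothness. The supporting propositions are proved in Appendix A.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and multilinear maps. The Frobenius norm is $\|\cdot\|_F$, the pseudoinverse is $\dagger$, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants. Given the number of requests $T$ and the price $c$, we put
$$\lambda=cd,\qquad \omega=\min\{1,\lambda\},\qquad L=\lceil\log_2(4T/\omega)\rceil .$$
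We write $a\lesssim b$ if $a\le CL^Cb$.

## 2. Problem Statement and Set-Up

A method receives *requests* $X=(x_1,\dots,x_T)$ and returns estimates $\hat g_t$ of $\nabla f(x_t)$. It may evaluate $f$ anywhere in the ball $\mathcal D=\{\|x\|\le2\}\subset\mathbb R^d$.

**Assumption 1.** We have $d\ge2$ and $\|x_t\|\le1$. The function belongs to
$$\mathcal F=\{f\in C^3(\mathcal D):\ \|\nabla^kf\|\le1\text{ on }\mathcal D\text{ for }k=1,2,3\}.$$

### 2.1. Black Box Evaluation and History

**Assumption 2.** Each evaluation returns $f(x)$ plus a fresh independent draw from a fixed distribution with mean zero and variance at most $\sigma^2$, where $0<\sigma^2d\le1$.

Exact evaluations are included, with $\sigma$ as small as we like. All methods know $T$, $c$ and $\sigma$, and may use their entire history. An *online* method must return $\hat g_t$ before it sees $x_{t+1}$. The requests are *adaptive* if $x_{t+1}$ may depend on $f$ and on everything that happened up to time $t$, as in optimization.

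### 2.2. The Local Estimator

Fresh gradients will be computed by central differences in a random orthonormal basis, as in [9]. Set
$$h=(\sigma^2d)^{1/6},\qquad v=h^2 .$$

**Lemma 1.** *Let $q_1,\dots,q_d$ be a uniformly random orthonormal basis, and let $\tilde f$ denote noisy values. For $\|x\|\le1$, the estimate*
$$g=\sum_{i=1}^d\frac{\tilde f(x+hq_i)-\tilde f(x-hq_i)}{2h}\,q_i$$
*satisfies $\mathbb E\|g-\nabla f(x)\|^2\le v^2$.*

*Proof.* The function $R(q)=\frac{f(x+hq)-f(x-hq)}{2h}-\nabla f(x)^\top q$ is odd, and $\|\nabla R\|\le h^2/2$ on the unit sphere. The Poincaré inequality on the sphere gives $\mathbb ER^2\le \mathbb E\|\nabla R\|^2/(d-1)$. The approximation error is therefore $d\,\mathbb ER^2\le h^4/2$. The noise contributes at most $d\sigma^2/(2h^2)=h^4/2$. ∎

## 3. Optimization Problem for the Use of History

### 3.1. Objective Function

**Definition 2.** If a method makes $N$ evaluations, its cost is
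$$\mathrm{cost}=\sum_{t=1}^T\|\hat g_t-\nabla f(x_t)\|^2+cN .$$
We define $\mathrm{OPT}(X)=\inf\sup_{f\in\mathcal F}\mathbb E[\mathrm{cost}]$. The infimum is over all adaptive randomized methods that know $X$ in advance and may postpone their answers to the end.

Returning zero always costs at most $T$, so we exclude prices at which $d$ evaluations cost more.

**Assumption 3.** $0<\lambda\le T$.

### 3.2. The Spectral Cost

For a matrix $M\succeq0$ with eigenvalues $\mu_i$, let $S_\lambda(M)=\sum_i\min\{\mu_i,\lambda\}$. We write $S$ for $S_\lambda$. The Matérn kernel matrix of order two is
$$K_{st}=\int_0^\infty u\,e^{-u}\,e^{-\|x_s-x_t\|^2/(4u)}\,du .$$
We call $\mathcal K(X)=S(K)$ the *spectral cost* of $X$.

**Lemma 3.** *On real or complex positive semidefinite matrices,*
$$S(M)=\min_{0\preceq P\preceq I}\big[\lambda\operatorname{tr}P+\operatorname{tr}((I-P)M)\big].\tag{3.1}$$
*The function $S$ is monotone, concave and subadditive. Moreover:*

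- *$S(M)\le\min\{\operatorname{tr}M,\lambda\operatorname{rank}M\}$, and $S(aM)\le aS(M)$ for $a\ge1$;*
- *$S(YY^*)=S(Y^*Y)$, and $S(BMB^*)\le S(M)$ if $\|B\|\le1$;*
- *if $Y=Y_1+\dots+Y_k$, then $S(YY^*)\le k\sum_iS(Y_iY_i^*)$.*

*Proof.* Diagonalizing $M$ gives (3.1), and hence monotonicity and concavity. For subadditivity, let $P$ project onto the span of the eigenvectors of both summands with eigenvalues above $\lambda$. The first two items follow from the definition and monotonicity. The last follows from $YY^*\preceq k\sum_iY_iY_i^*$. ∎

## 4. Selective History Gradient

We now state the main result. The online method SHG is defined in Section 4.1.

**Theorem 4.** *Let Assumptions 1–3 hold.*

1. *For every sequence $X$, we have $\mathrm{OPT}(X)\gtrsim\mathcal K(X)$, even with exact evaluations.*
2. *For every $f\in\mathcal F$ and all adaptive requests, SHG satisfies*
$$\mathbb E[\mathrm{cost}]\le CL^C\,\mathbb E[\mathcal K(X)]+9Tv^2 .$$
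3. *Fix $X$. Suppose either that $Tv^2\le\omega$, which covers exact evaluations, or that $\lambda\ge v^2$ and the requests are pairwise at least $h$ apart. Then $\mathrm{OPT}(X)$, $\mathcal K(X)$ and the worst-case expected cost of SHG agree within a factor $CL^C$.*

The next statement removes the price and needs no separation of the requests.

**Corollary 5.** *Let Assumptions 1 and 2 hold, and let $v\le\varepsilon\le1$ and $d\le N_0\le2dT$. Fix $X$. Suppose that, for all $f\in\mathcal F$, some method that knows $X$ achieves*
$$\frac1T\sum_t\mathbb E\|\hat g_t-\nabla f(x_t)\|^2\le\varepsilon^2,\qquad \mathbb EN\le N_0 .$$
*Then SHG with $c=T\varepsilon^2/N_0$ achieves both bounds online, within a factor $C\log^C(2T/\varepsilon)$.*

*Proof.* Here $\varepsilon^2/2\le\lambda\le T$ and $\mathrm{OPT}(X)\le2T\varepsilon^2$. By Theorem 4, the expected cost of SHG is $\lesssim T\varepsilon^2=cN_0$. ∎

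### 4.1. Algorithm and Runtime

SHG maps each request to a feature vector and compresses that vector. It then decides whether to compute a fresh gradient or to answer from a global linear model.

**Features.** Let $b(x)=\exp(1-\sqrt{1+\|x\|^2})$. Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. At a scale $r>0$, define
$$b_s(x)=b\Big(\frac{x-x_s}{r}\Big),\qquad a_s=\sum_{i\le s}b_i,\qquad w_s=\theta(a_s)-\theta(a_{s-1}).\tag{4.1}$$
Let $w^j_s$ be these weights at scale $2^{-j}$, for $1\le j\le L$. Set $w^0_1=1$ and $w^0_s=0$ for $s>1$.

The feature vector $\phi(x)$ consists of blocks $\phi_z(x)\in\mathbb R^{d+1}$. The root block is $(1,x-x_1)$. For $z=(j,s,s')$, with $1\le j\le L$ and $\delta=\|x_s-x_{s'}\|$, the block is
$$\phi_z(x)=w^j_s(x)\,w^{j-1}_{s'}(x)\,\big(\delta^2,\ \delta(x-x_s)\big).$$
The total dimension is $n=(d+1)(1+LT^2)$. Proposition 6 shows that $\phi_t=\phi(x_t)$ can be computed at time $t$. We also set
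$$\alpha=\frac{\omega}{(T+1)(1+LT^2)},\qquad Q=\{\alpha2^i:\ i\ge0,\ \alpha2^i\le\alpha+10\lambda T\},$$
$$\Psi(M)=\sum_{s\in Q}\sqrt s\,(M+sI)^{-1}.$$
Both $|Q|$ and $\log(1/\alpha)$ are $O(L)$.

**Algorithm 1 (Compress).** The state consists of $n\times n$ matrices $A$ and $\Sigma$, a block-diagonal matrix $D$, and a subspace $W$. Initially $A=\Sigma=0$, $D=\alpha I$ and $W=\{0\}$. On input $\phi_t$:

1. Set $A\leftarrow A+\phi_t\phi_t^\top$.
2. Apply the following rules until neither applies, always preferring (a).
   - **(a)** Suppose $\Sigma^{1/2}A\Sigma^{1/2}$ has a unit eigenvector $e$ with eigenvalue at least $\lambda/2$. Put $y=\Sigma^{1/2}e$, add $Ay$ to $W$, and set $\Sigma\leftarrow\Sigma-yy^\top$.
   - **(b)** Suppose some $y\perp W$ has $y^\top Ay>y^\top Dy$. Scale it so that $\max\{\|y\|^2,\,2y^\top Ay/\lambda\}=1$, and set $\Sigma\leftarrow\Sigma+yy^\top$. In every block, put $u_z=\Psi(D_z)^{-1}y_z$ and set $D_z\leftarrow D_z+u_zu_z^\top$.
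3. Let $P$ project onto $W^\perp$, and let $Z=D-\sum_{s<t}\zeta_s\zeta_s^\top$. Put $\zeta_t=Z(PZP)^\dagger\phi_t$ and return $\psi_t=\phi_t-\zeta_t$.

**Algorithm 2 (SHG).** Initially $H_0=\alpha I$ and $M_0=0\in\mathbb R^{n\times d}$. On request $x_t$:

1. Compute $\psi_t$ by Algorithm 1. Set $H_t=H_{t-1}+\psi_t\psi_t^\top$ and $\tau_t=\psi_t^\top H_t^{-1}\psi_t$.
2. With probability $p_t=\min\{1,2\tau_t\}$, compute a fresh estimate $g_t$ at $x_t$ as in Lemma 1. Return it, and set
$$M_t=M_{t-1}+\tau_t^{-1}H_t^{-1}\psi_t\,(g_t-M_{t-1}^\top\psi_t)^\top .$$
3. Otherwise return $M_{t-1}^\top\psi_t$ and set $M_t=M_{t-1}$.

Appendix A.2 shows that rules (a) and (b) are applied $O(nL^2)$ times in total. Hence SHG uses polynomially many real operations and symmetric eigendecompositions, of size polynomial in $d$, $T$ and $L$.

### 4.2. Intuition

An eigenvector of $K$ is a pattern of variation of the gradient across the requests. Ignoring the pattern incurs an error comparable to its eigenvalue. Learning it takes about $d$ evaluations, at price $\lambda$. The spectral cost takes the cheaper option for each pattern.

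This reasoning would be direct if $\nabla f$ were a Gaussian field with covariance $K$. Here $f$ is a worst-case function, and the patterns are not known in advance. Algorithm 1 therefore searches for smooth functions that the current subspace fails to explain, and accumulates them in $\Sigma$. It enlarges $W$ only when they carry energy $\lambda/2$ in one direction. Those same functions then certify that every other method must pay a comparable amount.

### 4.3. Proof of Theorem 4

We compare $\mathcal K$ with two other quantities. The first is
$$\mathcal W(X)=\sup_U\ S\big((\langle U(x_s),U(x_t)\rangle)_{s,t}\big),$$
where $U$ ranges over $C^2$ maps from the unit ball to a real Hilbert space with $\|\nabla^kU\|\le1$ for $k=0,1,2$.

For the second, let $0<\rho\le1$. A *$\rho$-family* is a collection of disjoint index sets $J$, with centers $z_J$, such that $\|x_t-z_J\|\le L\rho$ for $t\in J$, and requests in different sets are at least $\rho$ apart. Put
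$$G_J=\Big(1+\frac{(x_s-z_J)^\top(x_t-z_J)}{\rho^2}\Big)_{s,t\in J},\qquad \mathcal C(X)=\sup\sum_JS(\rho^4G_J),$$
where the supremum is over all $\rho$ and all $\rho$-families. Each of $\mathcal K$, $\mathcal W$ and $\mathcal C$ is at least $\omega$. This follows from $K_{11}=1$, a constant map, and a single request with $\rho=1$, respectively.

The next four propositions are proved in Appendix A.

**Proposition 6.** *The vector $\phi_t$ depends only on $x_1,\dots,x_t$. On the unit ball, $\sum_z\|\nabla^k\phi_z\|\lesssim1$ for $k=0,1,2$. For every $f\in\mathcal F$ there is $\Theta\in\mathbb R^{n\times d}$, with row blocks $\Theta_z$, such that*
$$\|\Theta_z\|^2\le2,\qquad\alpha\|\Theta\|_F^2\le2\omega,\qquad\sum_t\|\nabla f(x_t)-\Theta^\top\phi_t\|^2\lesssim\omega .$$
*Moreover, $\Theta^\top\phi_t$ depends only on $f$ and $x_1,\dots,x_t$.*

**Proposition 7.** *For every $X$, Algorithm 1 terminates, and at time $t$ we have $\psi_t\in W\subseteq\operatorname{span}(\phi_1,\dots,\phi_t)$. Its final state satisfies*
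$$\sum_t\zeta_t\zeta_t^\top\preceq D\preceq(\alpha+10\lambda T)I,\qquad \lambda\dim W+\operatorname{tr}(D-\alpha I)\lesssim\mathcal W(X).$$

**Proposition 8.** $\mathcal K(X)\lesssim\mathcal W(X)\lesssim\mathcal C(X)\lesssim\mathcal K(X)$.

**Proposition 9.** *We have $\mathcal C(X)\lesssim\mathrm{OPT}(X)$, even with exact evaluations.*

*Proof of Theorem 4.* Part 1 follows from Propositions 8 and 9.

For part 2, take $\Theta$ from Proposition 6 and put
$$e_t=(M_{t-1}-\Theta)^\top\psi_t,\qquad\eta_t=\nabla f(x_t)-\Theta^\top\psi_t,\qquad V_t=\|H_t^{1/2}(M_t-\Theta)\|_F^2 .$$
The matrix $\Theta$ depends on future requests. However, $\psi_t$ is a combination of $\phi_1,\dots,\phi_t$, so $e_t$ and $\eta_t$ are determined before the random choice at time $t$. Let $\mathbb E_t$ denote expectation conditional on everything before that choice, and let $B_t$ indicate that a fresh gradient is computed.

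If $\tau_t=0$, then $\psi_t=0$, $e_t=0$ and $V_t=V_{t-1}$. Otherwise, expanding the update gives
$$V_t-V_{t-1}=\|e_t\|^2+\frac{B_t}{\tau_t}\big(\|g_t-\Theta^\top\psi_t\|^2-\|e_t\|^2\big).$$
Since $\tau_t<1$, we have $1\le p_t/\tau_t\le2$, and the ratio equals $2$ when $p_t<1$. Lemma 1 gives
$$\mathbb E_t[V_t-V_{t-1}]\le-\mathbf 1_{p_t<1}\|e_t\|^2+4v^2+4\|\eta_t\|^2 .$$
An answer from the model has error $e_t-\eta_t$. Therefore
$$\mathbb E_t\|\hat g_t-\nabla f(x_t)\|^2\le v^2+2\cdot\mathbf 1_{p_t<1}\|e_t\|^2+2\|\eta_t\|^2 .$$
On every run, $V_T\ge0$ and $V_0\le2\omega$. Summing over $t$ yields
$$\mathbb E\sum_t\|\hat g_t-\nabla f(x_t)\|^2\le4\omega+9Tv^2+10\,\mathbb E\sum_t\|\eta_t\|^2 .$$

Now $\eta_t=(\nabla f(x_t)-\Theta^\top\phi_t)+\Theta^\top\zeta_t$. As $D$ is block diagonal,
$$\sum_t\|\Theta^\top\zeta_t\|^2\le\operatorname{tr}(\Theta^\top D\Theta)\le2\omega+2\operatorname{tr}(D-\alpha I).$$
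Propositions 6 and 7 thus give $\sum_t\|\eta_t\|^2\lesssim\mathcal W(X)$.

The evaluations cost $c\,\mathbb EN\le4\lambda\,\mathbb E\sum_t\tau_t$. We have $\tau_t=1-\det H_{t-1}/\det H_t$, and $\|\psi_t\|\le\|\phi_t\|+\|D\|^{1/2}\lesssim T$. Hence
$$\sum_t\tau_t\le\log\det(H_T/\alpha)\le\dim W\cdot\log\Big(1+\alpha^{-1}\sum_t\|\psi_t\|^2\Big)\lesssim\dim W .$$
Propositions 7 and 8 complete the proof of part 2.

For part 3 it suffices to show $Tv^2\lesssim\mathcal K(X)$. In the first case this follows from $\mathcal K\ge\omega$. In the second, the single requests form an $h$-family, so $\mathcal C\ge T\min\{h^4,\lambda\}=Tv^2$. ∎

## 5. Request Paths and Higher Smoothness

**Paths.** The iterates of an optimizer usually move in small steps. The next result gives the resulting saving. SHG does not need to know the subspace in its statement.

**Proposition 10.** *Let Assumptions 1 and 2 hold. Let $k\le d$ and $\ell$ be positive integers with $4k\ell\le T$, and let $0<\Delta\le1/T$. Put $\varepsilon=k\ell^2\Delta^2$ and $\lambda=\ell\varepsilon^2$, and assume $\varepsilon\ge v$. Consider requests that lie in a $k$-dimensional affine subspace and satisfy $\|x_{t+1}-x_t\|\le\Delta$.*

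1. *SHG has average mean squared error $\lesssim\varepsilon^2$ and uses $\lesssim d/\ell$ expected evaluations per request, even if the requests are adaptive.*
2. *On some such sequence, every method has worst-case average mean squared error $\gtrsim\varepsilon^2$, or uses $\gtrsim d/\ell$ expected evaluations per request in the worst case.*

*Proof.* Split the requests into consecutive groups of length $\ell$, and also into groups of length $k\ell$. Let $a$ and $b$ be the first indices of the short and the long group containing $t$. For a map $U$ as in the definition of $\mathcal W$,
$$\|U(x_t)-U(x_a)-\nabla U(x_b)(x_t-x_a)\|\le k\ell\Delta\cdot\ell\Delta=\varepsilon .$$
These approximations span at most $\lceil T/\ell\rceil+k\lceil T/(k\ell)\rceil\le4T/\ell$ dimensions. By Lemma 3, $\mathcal W\le10T\varepsilon^2$. Since $c=\ell\varepsilon^2/d$, Theorem 4 and Proposition 8 give part 1.

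For part 2, start at the origin and repeat the following round, with steps of length $\Delta$. Go $\ell$ steps out and back along each of the first $k$ coordinate directions, and then advance $2k\ell$ steps in the first direction. The excursion points of each complete round form one set of a $\rho$-family, with $\rho=k\ell\Delta$. Each matrix $\rho^4G_J$ has $k$ eigenvalues that are at least $\rho^2\ell^3\Delta^2/3=\lambda/3$. There are at least $T/(8k\ell)$ complete rounds, so $\mathcal C\ge T\varepsilon^2/24$. Now apply Proposition 9. ∎

**Remark 1.** The rate $d/\ell$ corresponds to $d\sqrt{k/\varepsilon}$ evaluations per unit of path length. The approximation in the proof is the lazy Hessian scheme. Thus the factor $d^{3/2}$ that appears in [7] is necessary, up to logarithms, for tracking gradients along the worst full-dimensional paths.

**Higher smoothness.** One might expect each further derivative to raise the order of the kernel by one. Define $\mathrm{OPT}_4$ using the functions whose first four derivatives are bounded by one. Define $\mathcal K_4$ using the Matérn kernel of order three, which has weight $u^2e^{-u}/2$ in place of $ue^{-u}$.

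**Proposition 11.** *There are $\delta>0$ and instances with $T\to\infty$ and $L=O(\log T)$ for which $\mathrm{OPT}_4(X)\ge T^\delta\,\mathcal K_4(X)$, even with exact evaluations.*

The proof is in Appendix A.5. It rests on the fact that $2\times2$ matrices can be multiplied with seven products.

## 6. Conclusion

For functions with three bounded derivatives, the value of an evaluation history is governed by the spectrum of one kernel matrix. Up to polylogarithmic factors, and down to the accuracy of central differences, a method gains nothing from knowing future requests or from sampling far away from them. It suffices to compute ordinary difference gradients at selected requests and to answer the others from a global model.

Our results concern the error summed over the requests. The powers of $L$ are large and have not been optimized, and we have not tested SHG numerically. We leave open the optimal cost below the central-difference error level, and the right replacement for the spectral cost under higher smoothness.

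## References

[1] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20, 1975.

[2] B. Awerbuch and D. Peleg. Sparse partitions. *FOCS*, 1990.

[3] A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* 22, 2022.

[4] M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX*, 2016.

[5] A. L. Custódio and L. N. Vicente. Using sampling and simplex derivatives in pattern search methods. *SIAM J. Optim.* 18, 2007.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[7] N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412.

[8] N. Elad, S. Kale and J. Naor. Online semidefinite programming. *ICALP*, 2016.

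[9] Y. Feng and T. Wang. Stochastic zeroth order gradient and Hessian estimators: variance reduction and refined bias bounds. arXiv:2205.14737.

[10] Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

[11] H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

[12] D. Lengyel, P. Parpas, N. Kantas and N. R. Jennings. Curvature aligned simplex gradient: principled sample set construction for numerical differentiation. arXiv:2310.12712.

[13] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.

[14] A. Meyerson. Online facility location. *FOCS*, 2001.

[15] S. Winograd. On multiplication of 2×2 matrices. *Linear Algebra Appl.* 4, 1971.

[16] M. J. D. Powell. Least Frobenius norm updating of quadratic models that satisfy interpolation conditions. *Math. Program.* 100, 2004.

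[17] Y. Shu, X. Lin, Z. Dai and B. K. H. Low. Federated zeroth-order optimization using trajectory-informed surrogate gradients. arXiv:2308.04077.

[18] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

[19] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[20] K. Wu, K. Kim, R. Garnett and J. R. Gardner. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.

[21] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.

[22] Q. Xiao, Q. Ling and T. Chen. Lazy queries can reduce variance in zeroth-order optimization. arXiv:2206.07126.

## Appendix A. Proofs

### A.1. Proof of Proposition 6

**Lemma 12.** *The weights (4.1), built on any list of at most $T$ points, are nonnegative. They satisfy $w_s(x_t)=0$ for $s>t$, and $\sum_sw_s(x_t)=1$. For all $x$ and $0\le k\le3$,*
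$$\sum_s\|\nabla^kw_s(x)\|\,\big(1+\|x-x_s\|/r\big)^2\le CL^2r^{-k}.\tag{A.1}$$

*Proof.* The first claims follow from the monotonicity of $\theta$ and from $a_t(x_t)\ge b(0)=1$.

The first three derivatives of $\sqrt{1+\|x\|^2}$ are bounded by an absolute constant, so $\|\nabla^kb_s\|\le Cr^{-k}b_s$. Write
$$w_s=b_s\int_0^1\theta'(a_{s-1}+ub_s)\,du .$$
Where $a_{s-1}\ge1$, this function and all its derivatives vanish. Elsewhere the argument of $\theta'$ is at most $2$, and its $k$th derivative is at most $Cr^{-k}$. Hence
$$\|\nabla^kw_s\|\le Cr^{-k}\,b_s\mathbf 1_{a_{s-1}<1},\qquad\text{where}\quad\sum_sb_s\mathbf 1_{a_{s-1}<1}\le2 .$$
The terms of (A.1) with $\|x-x_s\|\le2Lr$ therefore sum to at most $CL^2r^{-k}$. Since $b(x)\le e^{1-\|x\|}$, each other term is at most $Ce^{-L}r^{-k}\le Cr^{-k}/T$. ∎

*Proof of Proposition 6.* By Lemma 12, a block of $\phi_t$ vanishes unless $s,s'\le t$. So $\phi_t$ is known at time $t$.

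Fix a level $j$, and let $r=2^{-j}$ and $\Lambda=(1+\|x-x_s\|/r)(1+\|x-x_{s'}\|/r)$. Both $\delta$ and $\|x-x_s\|$ are at most $r\Lambda$. The $i$th derivative of the affine factor of $\phi_z$ therefore has norm at most $2r^{2-i}\Lambda^2$. The bound (A.1) also holds for the level-zero weights on the unit ball. By the product rule, level $j$ contributes at most $CL^4r^{2-k}$ to $\sum_z\|\nabla^k\phi_z\|$. Summing over the levels and adding the root block proves the derivative bound.

Let $P_s(x)=\nabla f(x_s)+\nabla^2f(x_s)(x-x_s)$, and let $\Pi$ project onto the span of the requests. For the root block, take $\Theta_z^\top=[\nabla f(x_1),\ \nabla^2f(x_1)\Pi]$. For $z=(j,s,s')$, take
$$\Theta_z^\top=\Big[\frac{\nabla f(x_s)-P_{s'}(x_s)}{\delta^2},\ \ \frac{(\nabla^2f(x_s)-\nabla^2f(x_{s'}))\Pi}{\delta}\Big],$$
or zero if $\delta=0$. Taylor's theorem gives $\|\Theta_z\|^2\le2$. Each block has rank at most $T+1$, so $\alpha\|\Theta\|_F^2\le2\omega$.

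At a request, $\Theta_z^\top\phi_z=w^j_sw^{j-1}_{s'}(P_s-P_{s'})$, and the weights of each level sum to one. The levels telescope to
$$\Theta^\top\phi_t=\sum_{s\le t}w^L_s(x_t)P_s(x_t).$$
This depends only on $f$ and $x_1,\dots,x_t$. By Taylor's theorem and (A.1), it lies within $CL^24^{-L}$ of $\nabla f(x_t)$. The error bound follows from $T16^{-L}\le\omega$. ∎

### A.2. Proof of Proposition 7

Let $\Phi$ be the matrix with rows $\phi_1^\top,\dots,\phi_T^\top$. Steps 1–3 hold at every moment of the run.

**Step 1: the subspace.** The matrix $\Sigma$ stays positive semidefinite and vanishes on $W$. Rule (b) clearly preserves this. Under rule (a), with eigenvalue $\mu$, the new matrix is $\Sigma^{1/2}(I-ee^\top)\Sigma^{1/2}\preceq\Sigma$, and $(\Sigma-yy^\top)Ay=\mu y-\mu y=0$. In particular, the vector $y$ in rule (a) is orthogonal to the previous $W$.

Suppose rule (a) has been applied to $y_1,\dots,y_m$ at times $t_1\le\dots\le t_m$. Let $\beta_i\in\mathbb R^T$ be $\Phi y_i$ with the entries after $t_i$ set to zero. The vector added to $W$ is $\Phi^\top\beta_i$. Hence
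$$\beta_i^\top\Phi y_i=\|\beta_i\|^2\ge\lambda/2,\qquad\beta_i^\top\beta_k=\beta_i^\top\Phi y_k=0\quad(k>i).\tag{A.2}$$
The $\beta_i$ are nonzero and orthogonal, so $\dim W\le m\le T$.

**Step 2: the energy.** Let $E$ be the sum of the values $y^\top Ay$ at the applications of rule (b). Consider the potential
$$S(\Sigma^{1/2}A\Sigma^{1/2})=S(A^{1/2}\Sigma A^{1/2}).$$
It does not decrease when $A$ grows. Rule (a) deletes one eigenvalue, and so lowers it by at most $\lambda$. Before rule (b), all eigenvalues are below $\lambda/2$, and the rule adds a rank-one matrix of trace $y^\top Ay\le\lambda/2$. It therefore raises the potential by exactly $y^\top Ay$. Thus
$$E\le S(\Phi\Sigma\Phi^\top)+\lambda m\le2\lambda T.\tag{A.3}$$

**Step 3: the blocks.** For $x\in[\alpha,\alpha+10\lambda T]$, some $s\in Q$ lies in $(x/2,x]$. This gives $\Psi(x)^{-2}\le5x$. While the spectrum of $D$ lies in that interval, rule (b) therefore satisfies
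$$\sum_z\|u_z\|^2\le5y^\top Dy\le5y^\top Ay,\qquad u_z^\top D_z^{-1}u_z\le5\|y_z\|^2\le5 .$$
By induction and (A.3), the spectrum never leaves the interval, and
$$\operatorname{tr}(D-\alpha I)\le5E.\tag{A.4}$$

Let $F(M)=\sum_{s\in Q}M(M+sI)^{-1}$, so that $0\preceq F(D_z)\preceq|Q|I$. Put $q_s=\sqrt s\,(D_z+sI)^{-1}u_z$. Then $\sum_sq_s=y_z$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give
$$F(D_z+u_zu_z^\top)-F(D_z)\succeq\frac16\sum_{s\in Q}q_sq_s^\top\succeq\frac{y_zy_z^\top}{6|Q|}.$$
Let $\bar\Sigma$ be the sum of $yy^\top$ over all applications of rule (b). Telescoping yields
$$\bar\Sigma_{zz}\preceq6|Q|^2I\quad\text{for every block }z.\tag{A.5}$$
Each application adds $1$ to $\operatorname{tr}\bar\Sigma$ or adds $\lambda/2$ to $E$. So there are at most $6|Q|^2n+4T$ applications, and the algorithm terminates.

**Step 4: comparison with $\mathcal W$.** By (A.5) and Proposition 6, the map $U=\bar\Sigma^{1/2}\phi$ satisfies $\|\nabla^kU\|\lesssim1$ for $k\le2$. Therefore
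$$S(\Phi\bar\Sigma\Phi^\top)\lesssim\mathcal W,\qquad\operatorname{tr}(\Phi\bar\Sigma\Phi^\top)\lesssim T.$$

Put $Y=[y_1,\dots,y_m]$, so that $\bar\Sigma=\Sigma+YY^\top$. Let $B$ have the orthonormal columns $\beta_i/\|\beta_i\|$. By (A.2), $B^\top\Phi Y$ is triangular, with diagonal entries at least $\sqrt{\lambda/2}$. The eigenvalues $\nu_i$ of $Y^\top\Phi^\top\Phi Y/\lambda$ therefore have product at least $2^{-m}$. They also satisfy $\nu_i\lesssim T/\lambda$. By the convexity of $\log(1+e^x)$,
$$m\log\tfrac32\le\sum_i\log(1+\nu_i)\lesssim\sum_i\min\{1,\nu_i\}\le\lambda^{-1}S(\Phi\bar\Sigma\Phi^\top).$$
Thus $\lambda m\lesssim\mathcal W$. Now (A.3) and (A.4) give $\operatorname{tr}(D-\alpha I)\lesssim\mathcal W$.

**Step 5: the residuals.** Suppose that $\psi_s\in W$ for $s<t$ and that $\sum_{s<t}\zeta_s\zeta_s^\top\preceq D$. Both properties persist as $W$ and $D$ grow, so $Z\succeq0$ at time $t$. For $y\perp W$ we have $y^\top\zeta_s=y^\top\phi_s$ for $s<t$. Since rule (b) no longer applies,
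$$y^\top Zy=y^\top(D-A)y+(y^\top\phi_t)^2\ge(y^\top\phi_t)^2 .$$
It follows that $P\phi_t$ lies in the range of $PZP$, and that $q=(PZP)^\dagger\phi_t$ satisfies $q^\top Zq\le1$.

As $\zeta_t=Zq$ and $Pq=q$, we obtain $P\zeta_t=P\phi_t$, that is, $\psi_t\in W$. By Cauchy–Schwarz, $(y^\top\zeta_t)^2\le y^\top Zy$ for every $y\in\mathbb R^n$. This completes the induction. Finally, $W$ lies in the range of $A$, which is $\operatorname{span}(\phi_1,\dots,\phi_t)$. ∎

### A.3. Proof of Proposition 8

Let $E_u$ be the matrix with entries $e^{-\|x_s-x_t\|^2/(4u)}$, so that $K=\int_0^\infty ue^{-u}E_u\,du$.

**Proof that $\mathcal K\lesssim\mathcal W$.** The part of the integral below $u_0=2^{-L}$ has trace at most $Tu_0^2\le\omega$. The rest is the Gram matrix of $U(x)=(\cos\nu^\top x,\sin\nu^\top x)$, viewed as a function of $\nu$ in $L^2$ of the measure
$$\int_{u_0}^\infty ue^{-u}\,\mathcal N\big(0,I/(2u)\big)\,du .$$
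For $k\le2$, Gaussian moments give $\|\nabla^kU\|^2\le3\int_{u_0}^\infty ue^{-u}(2u)^{-k}du\lesssim1$. Lemma 3 now gives the claim.

**Proof that $\mathcal W\lesssim\mathcal C$.** We first recall ball growing. For any $\rho>0$, the requests can be partitioned into clusters with the following properties. Each cluster lies within $L\rho$ of a request, its center. The clusters have at most $L$ colors, and clusters of one color are more than $\rho$ apart.

To build one color, pick an available request. Take the least $k\ge0$ for which its ball of radius $(k+1)\rho$ contains at most twice as many available requests as its ball of radius $k\rho$. Then $2^k\le T$. Make the inner ball a cluster, postpone the rest of the outer ball to later colors, and repeat. Each color takes at least half of the uncolored requests, so $L$ colors suffice.

Apply this at the scales $\rho_j=(4L)^{-j}$, for $1\le j\le L$. Let $U$ be as in the definition of $\mathcal W$. After projecting onto the span of the $U(x_t)$, we may assume that its range is finite-dimensional. Let $R^j_t$ be the first-order Taylor approximation of $U(x_t)$ from the center of the level-$j$ cluster of $x_t$, and let $R^0_t=0$. Then
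$$U(x_t)=\sum_{j=1}^L(R^j_t-R^{j-1}_t)+(U(x_t)-R^L_t).$$
The squared norms of the last terms sum to at most $T(L\rho_L)^4\lesssim\omega$.

Split the requests in the $j$th summand according to their colors at levels $j$ and $j-1$, with a single color at level zero. This gives at most $L^3$ matrices in total, each with zero rows outside its class. Fix one of them. The level-$j$ clusters divide its class into a $\rho_j$-family.

For $j\ge2$, each set $J$ of this family has diameter at most $2L\rho_j<\rho_{j-1}$. It therefore lies in a single level-$(j-1)$ cluster, whose center $z'$ satisfies $\|z_J-z'\|\lesssim\rho_j$. For $t\in J$, Taylor's theorem gives
$$R^j_t-R^{j-1}_t=a_J+B_J(x_t-z_J),\qquad\|a_J\|\lesssim\rho_j^2,\quad\|B_J\|\lesssim\rho_j .$$
The same holds for $j=1$, since $\rho_1\gtrsim1$. The Gram matrix of these rows is thus $\preceq CL^C\rho_j^4G_J$. By subadditivity and $S(YY^\top)=S(Y^\top Y)$, the Gram matrix of the whole class has $S\lesssim\mathcal C$. The last item of Lemma 3 combines the pieces.

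**Proof that $\mathcal C\lesssim\mathcal K$.** Fix a $\rho$-family, and let $u_1=\rho^2/(16L)$. The matrix $K$ dominates $u_1^2/8$ times the average of $E_u$ over $[u_1/2,u_1]$. By concavity, some $u$ in this interval satisfies $S(\rho^4E_u)\lesssim\mathcal K$.

Restrict $E_u$ to the indices in the family. Entries joining different sets are at most $e^{-4L}$, so deleting them changes the matrix by at most $Te^{-4L}$ in norm. Hence
$$\sum_JS(\rho^4E_u|_J)\le S(\rho^4E_u)+T^2e^{-4L}\lesssim\mathcal K .$$

Let $u'=L^2\rho^2>u$. We have $E_u=\mathbb E[\Omega E_{u'}\Omega^*]$, where $\Omega=\operatorname{diag}(e^{i\nu^\top x_t})$ and $\nu$ is centered Gaussian with covariance $(\frac1{2u}-\frac1{2u'})I$. As $\Omega$ is diagonal and unitary, concavity gives $S(\rho^4E_u|_J)\ge S(\rho^4E_{u'}|_J)$.

Finally, the entries of $E_{u'}|_J$ are
$$\Lambda_s\Lambda_t\exp\Big(\frac{(x_s-z_J)^\top(x_t-z_J)}{2u'}\Big),\qquad\Lambda_s=e^{-\|x_s-z_J\|^2/(4u')}\in[e^{-1/4},1].$$
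Every term of the exponential series is a positive semidefinite matrix. Keeping the first two gives $E_{u'}|_J\succeq\Lambda G_J\Lambda/(2L^2)$, with $\Lambda=\operatorname{diag}(\Lambda_s)$. So $S(\rho^4G_J)\lesssim S(\rho^4E_u|_J)$, and we sum over $J$. ∎

### A.4. Proof of Proposition 9

**Lemma 13.** *Let $f_\gamma$ be a smooth function that depends linearly on a finite-dimensional standard Gaussian vector $\gamma$, with $\mathbb P(f_\gamma\notin\mathcal F)\le q$. Let $B\gamma$ list some of the coordinates of $(\nabla f_\gamma(x_t))_t$, and suppose that $\|B\|_F^2\le T$. Then*
$$2\,\mathrm{OPT}(X)\ge S_c(BB^\top)-7T\sqrt q .$$
*The same holds for $\mathrm{OPT}_4$ and its function class.*

*Proof.* A method can simulate the noise, so we may assume that evaluations are exact. Modify any given method in two ways. Project its answers onto the unit ball. If a further evaluation would make $cN>T$, stop and return zeros. On $\mathcal F$, these changes at most double the cost.

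Now count errors only in the listed coordinates. For every $\gamma$, the modified cost is at most $3T+2\|B\gamma\|^2$, which has $L^2$ norm at most $7T$. The event $f_\gamma\notin\mathcal F$ therefore contributes at most $7T\sqrt q$ to its expectation.

Condition on the method's internal randomness and on all observed values. Each evaluation is a linear functional of $\gamma$. Its choice, like the decision to stop, depends only on earlier values. So $\gamma$ is conditionally Gaussian with covariance $I-P$, where $P$ is a projection of rank at most $N$. By (3.1), the conditional expected cost is at least
$$\operatorname{tr}((I-P)B^\top B)+c\operatorname{tr}P\ge S_c(BB^\top).\qquad∎$$

*Proof of Proposition 9.* Choose a $\rho$-family with $\sum_JS(\rho^4G_J)\ge\mathcal C/2$. For each $J$, let $\chi_J=\theta(\sum_{s\in J}b_s)$, at scale $r=\rho/(6L)$. At the requests in $J$ we have $\chi_J=1$ and $\nabla\chi_J=0$. Since $Te^{1-2L}<1/2$, the function $\chi_J$ vanishes at distance $\rho/3$ or more from these requests. The supports are therefore disjoint. As $\chi_J$ is a sum of weights (4.1), Lemma 12 gives $\|\nabla^k\chi_J\|\lesssim\rho^{-k}$ for $k\le3$.

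Split the coordinates into two groups, each of size at least $d/3$. The matrix $G_J$ is dominated by the sum of its analogues for the two groups. One of these, $G'_J$, therefore satisfies $S(\rho^4G'_J)\ge S(\rho^4G_J)/2$. Write $(x-z_J)/\rho=(\xi',\xi'')$, where $\xi'$ is that group. Define
$$f(x)=\frac{\kappa\rho^3}{\sqrt d}\sum_J\chi_J(x)\;\xi''^\top\,\Gamma_J\binom1{\xi'},$$
where the $\Gamma_J$ are independent standard Gaussian matrices.

These matrices have at most $d$ rows and columns, so $\mathbb P(\|\Gamma_J\|>2\sqrt d+s)\le e^{-s^2/2}$ by [6]. On the support of $\chi_J$, the first three derivatives of $f$ are $\lesssim\kappa\|\Gamma_J\|/\sqrt d$. Take $s=a\sqrt L$ with $a\ge1$, and $\kappa=1/(C_0aL^{C_0})$ for a sufficiently large absolute constant $C_0$. Then $f\in\mathcal F$ except with probability $q\le Te^{-a^2L/2}$.

For $t\in J$, list the coordinates of $\nabla f(x_t)$ in the second group. They equal $\kappa\rho^2d^{-1/2}\Gamma_J\binom1{\xi'}$. For each $J$, this gives at least $d/3$ independent vectors with covariance $\kappa^2\rho^4G'_J/d$. Hence $\|B\|_F^2\le\kappa^2(1+L^2)T\le T$, and
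$$S_c(BB^\top)\ge\frac13\sum_JS_\lambda(\kappa^2\rho^4G'_J)\ge\frac{\kappa^2\,\mathcal C}{12}.$$
Since $T/\omega\le2^L$, a sufficiently large absolute constant $a$ ensures $7T\sqrt q\le\kappa^2\omega/24\le\kappa^2\mathcal C/24$. Lemma 13 completes the proof. ∎

### A.5. Proof of Proposition 11

Let $m:\mathbb R^4\otimes\mathbb R^4\to\mathbb R^4$ be the multiplication of $2\times2$ matrices, so that $\|m\|_F^2=8$. By Strassen's algorithm [18], the rows of $m$ lie in the span of seven products $a_i\otimes b_i$ of unit vectors. These are linearly independent, because six products do not suffice [15].

Let $G$ and $G'$ be the Gram matrices of the vectors $a_i\otimes b_i$ and $m(a_i\otimes b_i)$. Then $\operatorname{tr}(G^{-1}G')=8>7$. For a small $p\in(0,1)$, the matrix $G_p=(1-p)G+pG'$ therefore has $\det G_p>\det G$. Let $\ell<\ell'\le0$ be the mean logarithms of the eigenvalues of $G$ and $G_p$.

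For large $k$, put
$$T=28^k,\qquad d=3\cdot8^k,\qquad\Lambda=e^{k(\ell+\ell')/2},\qquad\epsilon=\Lambda/T^2,\qquad\lambda=\epsilon^4\Lambda .$$
Then $L=O(k)$. The logarithm of a uniformly chosen eigenvalue of a $k$th tensor power is a sum of $k$ independent bounded variables. Hoeffding's inequality gives, for some $\delta_0>0$,
$$S_\Lambda(G^{\otimes k}\otimes I_{4^k})\le\Lambda Te^{-\delta_0k},\qquad S_\Lambda(G_p^{\otimes k}\otimes I_{4^k})\ge\Lambda T/2.\tag{A.6}$$

The requests are the $T$ points $\epsilon(a,b,0)$ with
$$a=a_{i_1}\otimes\dots\otimes a_{i_k}\otimes e_j,\qquad b=b_{i_1}\otimes\dots\otimes b_{i_k}\otimes e_{j'},$$
where $e_j$ and $e_{j'}$ range over the standard basis of $\mathbb R^{2^k}$.

*The spectral cost is small.* At distance $s$, the kernel of order three equals $1-s^2/8+s^4/64+O(s^5)$. For two requests, $s^2=2\epsilon^2(2-a^\top a'-b^\top b')$. The only term of the polynomial part that involves both inner products is $\epsilon^4(a^\top a')(b^\top b')/8$. The other terms form a matrix of rank at most $2\cdot14^k$, since $a$ and $b$ each take at most $14^k$ values. The remainder has operator norm at most $CT\epsilon^5$. By Lemma 3 and (A.6),
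$$\mathcal K_4\le2\cdot14^k\lambda+\lambda Te^{-\delta_0k}+CT^2\epsilon^5=\lambda T\big(2^{1-k}+e^{-\delta_0k}+C/T\big).$$

*The minimax cost is large.* Let $U=(\sqrt{1-p}\,\mathrm{id}\oplus\sqrt p\,m)^{\otimes k}\otimes\mathrm{id}$, acting on matching tensor factors of $a$ and $b$. For arbitrary $a,b\in\mathbb R^{d/3}$, the number $\|U(a\otimes b)\|^2$ is a convex combination of squared Frobenius norms of matrix products, whose factors are reshapings of $a$ and $b$. Hence $\|U(a\otimes b)\|\le\|a\|\|b\|$.

With $\Gamma$ a standard Gaussian matrix, define the trilinear form
$$f(a,b,z)=\kappa d^{-1/2}\,z^\top\Gamma\,U(a\otimes b).$$
Its norm is at most twice its largest absolute value on a product of three $1/6$-nets, which has at most $13^d$ points. A union bound shows that the norm is at most $6\kappa$, except with probability $e^{-d}$. For a small absolute constant $\kappa$, the first four derivatives of $f$ are then bounded by one on $\mathcal D$.

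The $z$-derivatives at the requests are $d/3$ independent vectors with covariance $\kappa^2\epsilon^4d^{-1}\,G_p^{\otimes k}\otimes I_{4^k}$. For large $k$, Lemma 13 and (A.6) give
$$2\,\mathrm{OPT}_4\ge\kappa^2\lambda T/6-7Te^{-d/2}\ge\kappa^2\lambda T/12 .$$
The ratio $\mathrm{OPT}_4/\mathcal K_4$ thus grows exponentially in $k$, and hence as a power of $T$. ∎
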